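# One Classification Query Costs as Much Communication as Training a Distributed Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many bits networked nodes must exchange to classify one new point as reliably as a centralized support vector machine (SVM). The point is shown to every node for free, and no classifier has to be produced. For two nodes with $N$ examples each, separable with margin $\gamma$, every interactive randomized protocol with error at most $1/3$ is shown to need $\Omega(\gamma^{-2}/\log^6(N/\gamma))$ bits. An entire classifier can be trained with $O(\gamma^{-2}\log(1/\gamma))$ bits. Thus one query is essentially as expensive as training, and any polynomial saving requires exponentially many examples. As a consequence, every classifier that scores each class from the examples of that class alone, and in particular every generative classifier trained class by class, needs $\exp(\Omega(\gamma^{-2/7}))$ examples on problems that an SVM solves with $O(\gamma^{-2})$.

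**Keywords:** support vector machine, distributed learning, communication complexity, transduction, generative classifiers

## 1. Introduction

When training data are held by different nodes, a user often wants only the label of a particular point. Vapnik (1998) advised against solving a more general problem as an intermediate step, and in a network this advice seems especially attractive. A classifier takes many bits to describe, whereas a label takes one.

Forero et al. (2010, Sec. 4.1) turned this idea into an algorithm. A *classification query* is circulated, and the nodes reach consensus only on their bias terms and discriminant values at the query. The message size then depends neither on the dimension nor on the amount of data. They assert that the result agrees with the centralized SVM. Example 3 below shows that this can fail, but the question behind the assertion remains: *can some protocol label a query with centralized accuracy at much less than the cost of training?*

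The communication cost of *training* has been studied extensively (Balcan et al., 2012; Daumé et al., 2012; Acharya et al., 2019; Kane et al., 2019; Braverman et al., 2019). The lower bounds in these works concern protocols that output a predictor or decide separability, so they do not apply to one prediction. The Gap-Hamming bound (Chakrabarti and Regev, 2012; Hadar et al., 2019) applies directly when one node holds the classifier and another holds the query. Here the query is public and follows the same law as the training data.

Work on collaboration at *test time* has produced positive results. Local predictors can be combined when the local densities are known (Mansour et al., 2008), and by consensus or agreement in several other settings (Mendler-Dünner et al., 2021; Collina et al., 2025; Hu et al., 2026). There is also a basic obstacle to a lower bound. If two nodes each know the density of one class, comparing two numbers gives the Bayes decision. A hard instance must therefore remain hard after each node has learned everything it can from its own data.

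This paper constructs such an instance and answers the question in the negative.

- **A nearly tight bound for one query.** Labeling one public query takes $\Omega(\gamma^{-2}/\log^6(N/\gamma))$ bits. The number of rounds, the local computation and the form of the messages are unrestricted. We know of no earlier lower bound for this problem that grows with $1/\gamma$.

- **Local data cannot replace communication.** For fixed $\delta>0$, a protocol with $\gamma^{-2+\delta}$ bits needs $\exp(\Omega(\gamma^{-\delta/6}))$ examples. This holds even when each node sees both classes and can learn its own distribution alone.

- **An exponential gap between generative and discriminative learning.** Earlier comparisons treat particular models, such as naive Bayes and logistic regression (Ng and Jordan, 2001; Zheng et al., 2023). The separation here covers all rules that score the classes separately.

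Section 2 states the problem, Section 3 establishes the lower bound, and Section 4 derives its consequences. Section 5 gives a matching training algorithm, and Section 6 concludes. Proofs are collected in the appendices.

Throughout, $(\cdot)^T$ denotes transposition, $\|\cdot\|$ the Euclidean norm, and $\mathcal N(m,\Sigma)$ a Gaussian law. The labels $\pm1$ are abbreviated to $\pm$ when used as indices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Preliminaries and Problem Statement

Consider a connected network of $J$ nodes. Node $j$ holds a set $\mathcal S_j$ of $N$ independent examples $(x,y)$ from an unknown law $\mathcal D_j$, with $x\in\mathbb R^p$, $\|x\|\le1$ and $y\in\{-1,1\}$. The laws are *$\gamma$-separable* if some unit vector $w$ satisfies $y\,w^Tx\ge\gamma$ almost surely under every $\mathcal D_j$.

An independent pair $(\chi,y_0)$ is drawn from $\mathcal D:=\sum_j\pi_j\mathcal D_j$, where the weights $\pi_j$ are known. The query $\chi$ is given to all nodes, which must produce a label $\hat y$. The *risk* is $\Pr(\hat y\ne y_0)$, taken over the data, the query and the protocol. A centralized SVM attains any fixed positive risk with $O(\gamma^{-2})$ examples.

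For two nodes, a *$B$-bit protocol* exchanges at most $B\ge1$ bits. The query, a shared random string and the bits already sent determine who speaks next, and eventually determine $\hat y$. Each bit may also depend, in any measurable way, on the sender's training set. Private randomness is covered because it can be included in the shared string. Once the query and that string are fixed, the inputs producing a given transcript form a product set $\mathcal A\times\mathcal B$, called a rectangle.

**Example 1** *(One class per node).* Node $+$ holds positive examples with feature law $P_+$, node $-$ holds negative examples with feature law $P_-$, and $\pi_+=\pi_-=1/2$. We call $(P_+,P_-)$ a *class-split pair*. This is the two-node form of the single-digit MNIST experiment of Forero et al. (2010).

**Example 2** *(Generative classifiers).* A *class-wise scoring rule* computes two possibly randomized scores $\varphi_+(\mathcal S_+,\chi)$ and $\varphi_-(\mathcal S_-,\chi)$, and answers $+1$ exactly when $\varphi_+\ge\varphi_-$. The scores are arbitrary real numbers. This includes Bayes' rule with any separately trained density estimators, the nearest-neighbor and nearest-convex-hull rules, and the comparison of two one-class SVMs.

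**Example 3** *(Consensus on the query).* Take the linear kernel and a penalty large enough to enforce hard margins. The scale of the data is immaterial here. Node 1 holds the positive point $(1,1)$, node 2 holds the positive point $(-3,-2)$, and each also holds the opposite point with label $-1$. Let $\chi=(1,0)$.

With bias $b$, the centralized constraints are $w_1+w_2\ge1+|b|$ and $-3w_1-2w_2\ge1+|b|$. They force $w^T\chi+b\le-3$. Problem (23) of Forero et al. (2010) requires agreement only on $b$ and on $t=w^T\chi$. It therefore minimizes
$$2t^2+(1+|b|-t)_+^2+\tfrac14(1+|b|+3t)_+^2 ,$$
where $(\cdot)_+$ is the positive part. The minimizer is $b=0$, $t=1/21$. The nodes agree on the opposite of the centralized label.

## 3. The Cost of a Single Classification Query

The main result applies to every protocol.

**Theorem 1** *Let $0<\gamma\le1/40$, $N\ge1$, $L:=\lceil2\log_2(N/\gamma)\rceil$ and $p\ge L/\gamma^2$. For every $B$-bit protocol there is a $\gamma$-separable class-split pair in $\mathbb R^p$ on which*
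$$\Pr(\hat y\ne y_0)\ \ge\ \frac12-70\,L\,(\gamma^2B)^{1/6}. \tag{1}$$
*In particular, risk at most $1/3$ on all such pairs requires $B\ge\gamma^{-2}/(420L)^6$. The pair can be supported on a set $\mathcal X$, independent of the protocol, with at most $(3/\gamma)^{\lceil L/\gamma^2\rceil}$ points.*

The pair will be drawn at random, and (1) will be proved for the average risk. Since points can be padded with zeros, assume $p=\lceil L/\gamma^2\rceil$.

### 3.1 Hierarchically Clustered Classes

Let the *vertices* be the nonempty binary strings of length at most $L$. Write $u\preceq v$ if $u$ is a prefix of $v$, allowing equality. Strings of length $L$ are *leaves*. Put $\sigma:=40\gamma$ and fix $0<\eta\le1/(7L)$. Draw independently, for all vertices $u$ and both classes $y$,
$$\xi_u,\ \tilde\xi^y_u\sim\mathcal N(0,I_p/L),\qquad M^y_u\sim\text{Bernoulli}(\eta),\qquad d\sim\mathcal N(0,\sigma^2I_p).$$
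Vertex $u$ is *marked* for class $y$ if $M_u^y=1$. Each class receives a copy of the tree $(\xi_u)$ in which the whole subtree at every marked vertex is replaced:
$$\xi^y_u:=\begin{cases}\tilde\xi^y_u&\text{if }M^y_v=1\text{ for some }v\preceq u,\\ \xi_u&\text{otherwise.}\end{cases}\tag{2}$$
A *raw example* of class $y$ is
$$x=\sum_{u\preceq z}\xi^y_u+y\,d+\varepsilon, \tag{3}$$
where the uniform leaf $z$ and the noise $\varepsilon\sim\mathcal N(0,I_p)$ are drawn afresh for each example. Gaussian sums along a tree are familiar from the model of Derrida (1985). What matters here is that the two copies disagree slightly at every depth.

To obtain an exact margin, let $w:=d/\|d\|$, and call $x$ *good* if $\|x\|\le5\sqrt p$ and $y\,w^Tx\ge10\gamma\sqrt p$. Fix a $\gamma$-net $\mathcal X$ of the unit ball, contained in the ball, with $|\mathcal X|\le(3/\gamma)^p$. Map a good $x$ to the net point $\rho(x)$ nearest to $x/(5\sqrt p)$. Map any other $x$ to the net point nearest to $yw$. Let $P_y$ be the law of the image, given the trees and $d$.

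**Lemma 1** *The pair $(P_+,P_-)$ is almost surely $\gamma$-separable. Averaged over its construction, the $2N+1$ raw examples behind the training sets and the query are all good with probability at least $1-\gamma^2$.*

**Proof** See Appendix A. ■

### 3.2 From Classification to Shift Detection

Deleting all prefixes of one leaf leaves a forest $\mathcal F$ of $L$ complete binary trees, of heights $0,\dots,L-1$. Define the variables (2) on $\mathcal F$ alone. For a unit vector $q$ and real numbers $s_+,s_-$, give node $y$ the *table* $X^y$ with entries
$$X^y_z:=\sum_{u\in\mathcal F,\ u\preceq z}\xi^y_u+s_y\,q+\varepsilon^y_z,\qquad z\text{ a leaf of }\mathcal F, \tag{4}$$
where the $\varepsilon_z^y\sim\mathcal N(0,I_p)$ are independent. For a deterministic protocol whose inputs are these tables, let $A(s_+,s_-)$ be the probability that it answers $+1$.

Conditionally on the query and some side information, the unknown label only shifts the two tables by about $\sigma^2\sqrt p$. This gives the following reduction.

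**Lemma 2** *Suppose that, for every $q$ and every deterministic $B$-bit protocol on the tables, $A$ is $K$-Lipschitz in each argument. Then every $B$-bit classification protocol has average risk at least*
$$\tfrac12-2\eta L-4\gamma^2-2\sigma^2\sqrt p\,K .$$

**Proof** See Appendix B. ■

### 3.3 Insensitivity of Short Protocols to a Shift

Before the shifts and noise are added, the tables typically agree at most of their $2^L-1$ leaves. A central processor could thus detect an exponentially small relative shift. Informally, separate nodes cannot do so because any large cluster over which they average contains unmatched subclusters, and passing to a subcluster reproduces the difficulty.

To make this rigorous, introduce two families of standard Gaussian variables. Generate the marks of node $-$ as $M_u^-=1\{G_u<-t\}$, where the $G_u\sim\mathcal N(0,1)$ are independent and $\Pr(G_u<-t)=\eta$. At node $+$, let $H_u:=\sqrt L\,q^T\tilde\xi_u^+$ if $M_u^+=1$, and let $H_u$ be a fresh $\mathcal N(0,1)$ variable otherwise. Put $\lambda:=(1-\eta)/\phi(t)$, where $\phi$ is the standard Gaussian density.

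**Lemma 3** *For all measurable sets $\mathcal A$ and $\mathcal B$,*
$$\frac{\partial}{\partial s_+}\Pr(X^+\in\mathcal A,\ X^-\in\mathcal B)=\mathbb E\big[1_{\mathcal A}(X^+)\,1_{\mathcal B}(X^-)\,W\big],$$
*where, with sums over the vertices of $\mathcal F$ and with $u0,u1$ the children of $u$,*
$$W:=\frac{\sqrt L}{\eta}\sum_{r\text{ root}}H_r+\frac{\lambda\sqrt L}{\eta}\sum_{u\text{ not a leaf}}G_u(H_{u0}+H_{u1})+\lambda\sum_{z\text{ leaf}}G_z\,q^T\varepsilon_z^+ . \tag{5}$$

**Proof** See Appendix C. ■

This identity is the central step. The first sum in (5) has only $L$ terms. The other two are exponentially long, but each is an inner product of a Gaussian vector private to one node with an independent one private to the other. A short transcript reveals little about such an inner product, whatever its length.

**Lemma 4** *Let $G,H\sim\mathcal N(0,I_n)$ be independent. Let $\Pi$ take at most $2^B$ values, and suppose that $G$ and $H$ are conditionally independent given $\Pi$. Then*
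$$\mathbb E\big(\mathbb E[G^TH\mid\Pi]\big)^2\le2B\ln2 .$$

**Proof** See Appendix D. ■

For transcripts, Lemma 4 is the Fisher information bound of Hadar et al. (2019) at zero correlation. A short direct proof is included for completeness. Together, the two lemmas give the required Lipschitz constant.

**Proposition 1** *For every deterministic $B$-bit protocol on the tables,*
$$|\partial A/\partial s_+|,\ |\partial A/\partial s_-|\ \le\ 2\sqrt{LB}/\eta^2 .$$

**Proof** See Appendix E. ■

**Proof of Theorem 1** Let $\beta:=(\gamma^2B)^{1/6}$. If $L\beta\ge1/140$, then (1) is trivial. Otherwise take $\eta:=20\beta\le1/(7L)$. Since $\gamma^2p\le L+\gamma^2$, we have $\sigma^2\sqrt p\le1601\gamma\sqrt L$. By Lemma 2 and Proposition 1, the average risk is at least
$$\frac12-40L\beta-4\gamma^2-\frac{4\cdot1601\,L\,\gamma\sqrt B}{400\beta^2}\ \ge\ \frac12-70L\beta,$$
where we used $\gamma\sqrt B=\beta^3$ and $4\gamma^2\le L\beta$. Some $\gamma$-separable realization of $(P_+,P_-)$ has risk at least this average. ■

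**Remark 1** *Some dependence on $N$ is unavoidable. Let node $+$ answer $+1$ exactly when $\chi$ is within distance $\gamma$ of one of its examples. This one-bit protocol never errs on a negative query. Partition the ball into at most $(5/\gamma)^p$ cells of diameter at most $\gamma$. A positive query falls in a cell with no training example with probability at most $(5/\gamma)^p/N$. Exponentially many examples therefore do replace communication.*

## 4. Consequences for Generative Classifiers and Networks

Scores of unlimited precision are not short messages. However, they can be *compared* with few bits, and this suffices to apply Theorem 1.

**Theorem 2** *There are constants $c,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$ and $p\ge\gamma^{-3}$. If a class-wise scoring rule has risk at most $1/3$ on all $\gamma$-separable class-split pairs in $\mathbb R^p$, then*
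$$N\ge\exp(c\,\gamma^{-2/7}).$$

**Proof** See Appendix F. ■

Theorem 2 places no restriction on the model fitted to each class or on the computation used to fit it. The exponential loss comes solely from processing the classes separately.

The lower bound also extends to general networks and to nodes that see both classes.

**Corollary 1** *Let $\gamma\le1/40$.*

*(i) In Theorem 1, the bound (1) also holds for two-node $\gamma$-separable problems in which both labels have probability $1/2$ at each node.*

*(ii) Consider any network and any cut with $\pi$-weight $1/2$ on each side. A protocol with risk at most $1/3$ on all $\gamma$-separable problems, in all dimensions, must in the worst case send $\Omega(\gamma^{-2}/\log^6(JN/\gamma))$ bits across the cut.*

**Proof** See Appendix G. ■

**Remark 2** *The bounds apply to nonlinear SVMs as well. The function $x\mapsto e^{-\|x\|^2/2}\,w^Tx$ has unit norm in the reproducing kernel Hilbert space of $e^{-\|x-x'\|^2/2}$. Every instance above therefore has margin at least $\gamma/\sqrt e$ for this Gaussian kernel.*

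## 5. Training at the Cost of One Query

It remains to show that about $\gamma^{-2}$ bits per link suffice for training. Algorithm 1 adapts the primal-dual idea of Clarkson et al. (2012), in which each iteration uses only one random scalar measurement of the weight vector. Node $j$ keeps a private vector $w_j(t)$, and all nodes keep a common vector $v(t)$. Let $\psi(u):=1/(1+e^u)$.

**Algorithm 1** Training with scalar messages

**Require:** $T\le N$, a spanning tree, and $v(0)=w_j(0)=0$ for all $j$.

For $t=0,\dots,T-1$:

1. Draw $g_t\sim\mathcal N(0,I_p)$ and a node $j_t\sim\pi$ from the shared randomness.
2. Each node rounds $g_t^Tw_j(t)$, independently and without bias, to an adjacent multiple of $(JT)^{-1/2}$. The rounded values are summed along the tree, and the sum $a_t$ is returned to all nodes.
3. Node $j_t$ takes an unused example $(x,y)$ and adds $T^{-1}\psi(y\,x^Tv(t))\,yx$ to its private vector. The other private vectors are unchanged.
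4. All nodes set $v(t+1)=v(t)+a_tg_t$.

**Output:** the classifier $x\mapsto\operatorname{sign}(x^Tv(\tau))$, with a shared $\tau$ uniform on $\{0,\dots,T-1\}$.

**Proposition 2** *Let $0<\epsilon<1$ and $N\ge T:=\lceil144/(\gamma\epsilon)^2\rceil$. On every $\gamma$-separable problem, Algorithm 1 can be run with $O(T\log(JT))$ bits per link so that all nodes obtain the same classifier, with risk at most $\epsilon$.*

**Proof** See Appendix H. ■

Take two nodes, risk $1/3$, and any $N\ge T$ that is polynomial in $1/\gamma$. By Theorem 1 and Proposition 2, both training and answering one query cost $\gamma^{-2}$ bits, up to powers of $\log(1/\gamma)$. After training, further queries need no communication.

## 6. Conclusions

Restricting a distributed SVM to a single public query saves at most logarithmic factors in communication, for any polynomial amount of data. Thus no form of consensus on the query can be both much cheaper than training and reliable on all large-margin problems. The same construction separates class-wise scoring from discriminative training by an exponential factor in sample size.

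The exponents $6$ and $2/7$ are not claimed to be optimal. The results are worst-case statements about one query. They do not cover protocols that also receive a large public batch of unlabeled points.

## Appendix A. Proof of Lemma 1

For good $x$, the point $x/(5\sqrt p)$ lies in the unit ball and has margin at least $2\gamma$. The point $yw$ has margin $1$. Rounding either point to the net loses at most $\gamma$, which proves separability.

Put $\kappa:=\sigma\sqrt p$, so that $1600L\le\kappa^2\le p$. Given the labels, leaves and marks, each raw example equals $yd+g$ with $g\sim\mathcal N(0,2I_p)$ independent of $d$. A chi-square variable with $p$ degrees of freedom exceeds $ap$ (for $a>1$), or falls below $ap$ (for $a<1$), with probability at most $e^{-p(a-1-\ln a)/2}$. Hence each of the events
$$\|d\|<\kappa/2,\qquad\|d\|>2\kappa,\qquad\|g\|>3\sqrt p$$
has probability at most $e^{-0.3p}$. Also $\Pr(y\,w^Tg<-\kappa/4)\le e^{-\kappa^2/64}$.

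Outside these events, $\|x\|\le5\sqrt p$ and $y\,w^Tx\ge\kappa/4=10\gamma\sqrt p$. Over all examples there are $4N+4$ events, each of probability at most $e^{-25L}$. Their union has probability at most $N^22^{-L}\le\gamma^2$.

## Appendix B. Proof of Lemma 2

Feed the protocol $\rho(x)$ for every raw example $x$, good or not. By Lemma 1, this changes the average risk by at most $\gamma^2$. The map $\rho$ involves no hidden variables.

Let $z_0$ and $\varepsilon_0$ be the leaf and noise of the query, and call the prefixes of $z_0$ the *spine*. Let $\mathcal E$ be the event that all $2N+1$ sampled leaves are distinct and that no spine vertex is marked for either class. Then
$$\Pr(\mathcal E^c)\le N(2N+1)2^{-L}+2\eta L\le3\gamma^2+2\eta L. \tag{6}$$
Condition on $\mathcal E$ and on the sampled leaves. This does not change the joint law of $y_0$, the Gaussian variables, and the marks off the spine.

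Define
$$c:=\frac{\sigma^2}{1+\sigma^2},\qquad e:=y_0d+\varepsilon_0,\qquad\zeta:=d-y_0\,c\,e .$$
Given either value of $y_0$, the vectors $e$ and $\zeta$ are jointly Gaussian, centered and uncorrelated, with covariances $(1+\sigma^2)I_p$ and $cI_p$. Thus $(e,\zeta)$ is independent of $y_0$.

Condition further on $e$, $\zeta$, the spine vectors $\xi_u$ and the shared random string. The label $y_0$ is still uniform. The raw query equals $e+\sum_{u\preceq z_0}\xi_u$ and is now fixed. Let $\mathcal F$ be the forest off the spine. A raw training example of class $y$ at leaf $z$ equals
$$\Big(y\zeta+\sum_{u\preceq z,\ u\notin\mathcal F}\xi_u\Big)+\sum_{u\preceq z,\ u\in\mathcal F}\xi_u^y+y\,y_0\,c\,e+\varepsilon .$$
The term in parentheses is fixed, and no leaf is used twice. The protocol has therefore become a deterministic $B$-bit protocol on the tables (4), with
$$q=e/\|e\|,\qquad(s_+,s_-)=(y_0s,-y_0s),\qquad s:=c\|e\| .$$
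Its conditional risk is
$$\tfrac12-\tfrac12\big[A(s,-s)-A(-s,s)\big]\ge\tfrac12-2sK .$$
Finally, $\mathbb E s\le c\sqrt{(1+\sigma^2)p}\le\sigma^2\sqrt p$. Averaging, and then subtracting $\gamma^2$ and the bound in (6), proves the lemma.

## Appendix C. Proof of Lemma 3

Let $\theta:=(\xi_u)_{u\in\mathcal F}$. All remaining variables are private to one of the nodes, and the two private collections are independent of each other and of $\theta$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\theta)$.

Let $E_v$ be the operator that averages over $(\xi_u)_{u\succeq v}$. It is an orthogonal projection. If $v'$ is the parent of $v$, then $E_vE_{v'}=E_{v'}$.

*Step 1: a mark acts as an average.* If $Z$ is a bounded function of $(\xi^y_u)_u$ and $(\varepsilon_z^y)_z$, then
$$E_v\,\mathbb E[Z\mid\theta]=\mathbb E[Z\mid\theta,\ M^y_v=1]. \tag{7}$$
Indeed, on both sides, and given all the marks, the vectors $(\xi^y_u)_{u\succeq v}$ are independent $\mathcal N(0,I_p/L)$ vectors, independent of the other arguments of $Z$. Those other arguments depend neither on $M_v^y$ nor on $(\xi_u)_{u\succeq v}$.

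*Step 2: telescoping.* Let $f(x):=\Pr(x+\varepsilon^+\in\mathcal A)$. This is a smooth function of the table $x$ with bounded gradient. Evaluate $f$ and its derivatives at the noiseless table $X^+-\varepsilon^+$, and set
$$f_v:=\sum_{z\text{ leaf},\ z\succeq v}q^T\nabla_zf,\qquad a_v:=\mathbb E[f_v\mid\theta],\qquad b:=\Pr(X^-\in\mathcal B\mid\theta).$$
Differentiating under the expectation, the derivative in the lemma equals $D:=\sum_{z\text{ leaf}}\langle b,a_z\rangle$.

For a leaf $z$ in the tree with root $r$,
$$b=E_rb+\sum_{v:\ r\prec v\preceq z}(E_v-E_{v'})b+(I-E_z)b .$$
Take the inner product with $a_z$ and sum over $z$. Use $a_v=\sum_{z\succeq v}a_z$, the identity $E_v-E_{v'}=E_v(I-E_{v'})$, and the self-adjointness of $E_v$. The result is
$$D=\sum_{r\text{ root}}\langle b,E_ra_r\rangle+\sum_{v\text{ not a root}}\big\langle(I-E_{v'})b,\ E_va_v\big\rangle+\sum_{z\text{ leaf}}\big\langle(I-E_z)b,\ a_z\big\rangle . \tag{8}$$

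*Step 3: each factor is a correlation with a private Gaussian variable.* Abbreviate $1_{\mathcal A}(X^+)$ and $1_{\mathcal B}(X^-)$ to $1_{\mathcal A}$ and $1_{\mathcal B}$. Differentiating the Gaussian density in the definition of $f$ gives, for a leaf $z$,
$$a_z=\mathbb E[1_{\mathcal A}\,q^T\varepsilon_z^+\mid\theta]. \tag{9}$$

When $M_v^+=1$, the vector $\tilde\xi_v^+$ is added to exactly the leaves $z\succeq v$. Then $f_v$ is the derivative of $f$ with respect to $\tilde\xi^+_v$ in direction $q$. By (7) and Gaussian integration by parts,
$$E_va_v=\mathbb E[f_v\mid\theta,M_v^+=1]=\sqrt L\,\mathbb E[1_{\mathcal A}H_v\mid\theta,M_v^+=1].$$
When $M_v^+=0$, the variable $H_v$ is centered and independent of the table. Therefore
$$E_va_v=\frac{\sqrt L}{\eta}\,\mathbb E[1_{\mathcal A}H_v\mid\theta]. \tag{10}$$

Finally, fix $u$ and let $b_i:=\Pr(X^-\in\mathcal B\mid\theta,M_u^-=i)$. Then $b=(1-\eta)b_0+\eta b_1$, and $E_ub=b_1$ by (7). The table depends on $G_u$ only through $M_u^-$, and
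$$\mathbb E[G_u1\{G_u\ge-t\}]=\phi(t)=-\mathbb E[G_u1\{G_u<-t\}].$$
Hence $\mathbb E[1_{\mathcal B}G_u\mid\theta]=\phi(t)(b_0-b_1)$, and
$$(I-E_u)b=(1-\eta)(b_0-b_1)=\lambda\,\mathbb E[1_{\mathcal B}G_u\mid\theta]. \tag{11}$$

Substitute (9)–(11) into (8). By conditional independence given $\theta$, each product of conditional expectations is the conditional expectation of the product. This yields $D=\mathbb E[1_{\mathcal A}1_{\mathcal B}W]$.

## Appendix D. Proof of Lemma 4

Let $m_G,m_H$ and $C_G,C_H$ be the conditional means and covariances given $\Pi$. The conditional laws have densities, so the covariances are positive definite. Conditional independence gives $\mathbb E[G^TH\mid\Pi]=m_G^Tm_H$ and
$$n=\mathbb E(G^TH)^2=\mathbb E\operatorname{tr}\big[(C_G+m_Gm_G^T)(C_H+m_Hm_H^T)\big]\ge\mathbb E(m_G^Tm_H)^2+\mathbb E\operatorname{tr}(C_GC_H).$$
The eigenvalues of $C_GC_H$ are positive. Applying $x\ge1+\ln x$ to each gives $\operatorname{tr}(C_GC_H)\ge n+\ln\det C_G+\ln\det C_H$. Thus
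$$\mathbb E(m_G^Tm_H)^2\le-\mathbb E[\ln\det C_G+\ln\det C_H]. \tag{12}$$
A Gaussian law maximizes differential entropy for a given covariance, so, in nats,
$$h(G,H\mid\Pi)\le h(G,H)+\tfrac12\,\mathbb E[\ln\det C_G+\ln\det C_H].$$
The right side of (12) is therefore at most $2I(G,H;\Pi)\le2B\ln2$.

## Appendix E. Proof of Proposition 1

Let $\Pi$ be the transcript. The inputs on which the answer is $+1$ form a finite disjoint union of rectangles. By Lemma 3,
$$|\partial A/\partial s_+|=\big|\mathbb E[1\{\hat y=+1\}W]\big|\le\mathbb E\big|\mathbb E[W\mid\Pi,\theta]\big| .$$
The first sum in (5) contributes at most $(\sqrt L/\eta)\sqrt L=L/\eta$.

Now fix $\theta$. The vectors $(G_u)_u$ and $\big((H_{u0}+H_{u1})/\sqrt2\big)_u$, indexed by the non-leaf vertices, are independent standard Gaussian vectors. They remain independent given $\Pi$, because each transcript is a product event in the two nodes' private variables. The same holds for $(G_z)_z$ and $(q^T\varepsilon_z^+)_z$, indexed by the leaves. Lemma 4 and the Cauchy–Schwarz inequality give
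$$|\partial A/\partial s_+|\le\frac L\eta+\Big(\frac{\lambda\sqrt{2L}}{\eta}+\lambda\Big)\sqrt{2B\ln2}.$$
Since $\eta\le1/7$, we have $t\ge1$. The tail bound $\eta\le\phi(t)/t$ then gives $\lambda\le1/\eta$. Using $\eta L\le1/7$, the right side is at most
$$\Big(\tfrac17+2\sqrt{\ln2}+\tfrac17\sqrt{2\ln2}\Big)\frac{\sqrt{LB}}{\eta^2}\le\frac{2\sqrt{LB}}{\eta^2}.$$
The model (4) is symmetric in the two nodes, so the same bound holds for $s_-$.

## Appendix F. Proof of Theorem 2

Let $L$ be as in Theorem 1, so that $N\ge\gamma\,2^{(L-1)/2}$. If $L>1/\gamma$, the conclusion follows for small $\gamma$. Otherwise $p\ge L/\gamma^2$, and Theorem 1 applies.

Consider pairs supported on $\mathcal X$. Given the query and the random string, the two scores together have at most $2|\mathcal X|^N$ possible values, and both nodes know this list. Each node replaces its score by its rank among the distinct values. The rank is an integer with $k=O(N\log|\mathcal X|)$ binary digits, and $\log k=O(L)$.

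Two $k$-bit integers can be compared with error probability at most $1/12$ by a randomized protocol with $O(\log k)$ bits (Nisan, 1993). This gives an $O(L)$-bit protocol with risk at most $5/12$ on all $\gamma$-separable pairs supported on $\mathcal X$. By (1), $L^7=\Omega(\gamma^{-2})$. Substituting into $N\ge\gamma\,2^{(L-1)/2}$ completes the proof for small $\gamma$.

## Appendix G. Proof of Corollary 1

(i) Given a class-split instance, each node replaces every example $(x,y)$ by $(\omega x,\omega y)$, using independent uniform signs $\omega$. The query is multiplied by a shared uniform sign $\omega_0$. The new instance has balanced labels at both nodes and is separated by the same $w$ with margin $\gamma$. Its query has the correct mixture law and has label $\omega_0y_0$. Run the given protocol and multiply its answer by $\omega_0$. This solves the class-split instance with the same cost and risk, so Theorem 1 applies.

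(ii) Give all nodes on one side of the cut positive examples from $P_+$, and all nodes on the other side negative examples from $P_-$. Two parties with $JN$ examples each can simulate the two sides, exchanging only the bits that cross the cut. Apply Theorem 1 with $JN$ in place of $N$.

## Appendix H. Proof of Proposition 2

Put $\alpha:=1/T$ and $w(t):=\sum_jw_j(t)$. With $(x,y)\sim\mathcal D$, define
$$\Lambda(v):=\mathbb E_{\mathcal D}\ln(1+e^{-yx^Tv}),\qquad r_t:=\mathbb E_{\mathcal D}\,\psi(y\,x^Tv(t)),\qquad u_t:=\mathbb E_{\mathcal D}[\psi(y\,x^Tv(t))\,yx].$$
Thus $u_t=-\nabla\Lambda(v(t))$. Let $\mathbb E_t$ denote expectation given the first $t$ iterations.

Given those iterations and $g_t$, the sum $a_t$ has mean $g_t^Tw(t)$ and variance at most $\alpha/4$. The logistic loss has second derivative at most $1/4$, and $\mathbb E(g_t^Tw)^2(g_t^Tx)^2\le3\|w\|^2$ for fixed $w$ and $\|x\|\le1$. Therefore
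$$\mathbb E_t\Lambda(v(t+1))\le\Lambda(v(t))-u_t^Tw(t)+\tfrac38\|w(t)\|^2+\tfrac{\alpha}{32},$$
$$\mathbb E_t\|w(t+1)\|^2\le\|w(t)\|^2+2\alpha\,u_t^Tw(t)+\alpha^2 .$$
In $V_t:=\Lambda(v(t))+\|w(t)\|^2/(2\alpha)$ the cross terms cancel, giving $\mathbb EV_{t+1}\le(1+\alpha)\mathbb EV_t+\alpha$. Since $V_0=\ln2$, it follows that $\mathbb EV_T\le e(1+\ln2)-1<4$. Hence $\mathbb E\|w(T)\|^2\le8/T$.

If $w^*$ is a unit separator with margin $\gamma$, then $u_t^Tw^*\ge\gamma r_t$. Consequently
$$\gamma\,\mathbb E r_\tau\le\alpha\sum_{t<T}\mathbb E\,u_t^Tw^*=\mathbb E\,w(T)^Tw^*\le\sqrt{8/T}.$$
A misclassified point has $\psi\ge1/2$, so the risk is at most $2\sqrt{8/T}/\gamma\le\epsilon/2$.

It remains to bound the message lengths. Since $\sum_j\|w_j(t)\|\le1$, each unrounded subtree sum has expected absolute value at most $1$. There are at most $JT$ such sums. By Markov's inequality, all are at most $2JT/\epsilon$ in absolute value, except with probability $\epsilon/2$. On that event, each transmitted value is $(JT)^{-1/2}$ times an integer of magnitude at most $2(JT)^{3/2}/\epsilon+J$. Since $1/\epsilon\le T$, words of $O(\log(JT))$ bits suffice. Clipping on overflow adds at most $\epsilon/2$ to the risk, and each tree link carries two words per iteration.
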